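# Motzkin decomposition of closed convex sets via unbounded truncations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goberna, Iusem, Martínez-Legaz and Todorov proved that an unbounded closed convex set without lines in $\mathbb R^n$ is the sum of a compact convex set and a closed convex cone exactly when some hyperplane cuts it into a compact part and a union of halflines emanating from the hyperplane. We remove from this criterion both the compact part and the finite dimension. Say that a hyperplane rules $F$ if every point of $F$ beyond it lies on a halfline in $F$ emanating from it. We prove that a closed convex set in a Banach space, with recession cone normal modulo its lineality, is the sum of a bounded convex set and a closed convex cone if and only if it has a ruling hyperplane in every direction. Normality is sharp: the criterion holds for all sets whose recession cone is contained in a given closed pointed convex cone if and only if that cone is normal. Sums with a compact summand are characterized, in every Banach space and for every cone, by the weak\* upper semicontinuity of the infimal ruling level on the dual ball. We also determine exactly which families of directions suffice for the test. This is done for every cone in $\mathbb R^n$ and, under a necessary lower boundedness condition, for every normal cone in a reflexive space.

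*Key words:* Motzkin decomposition, closed convex sets, truncations, normal cones

## 1 Introduction

A nonempty closed convex subset $F$ of a real Banach space $X$ is *Motzkin decomposable* (M-decomposable) if $F=C+D$ with $C$ compact and convex and $D$ a closed convex cone. We call $F$ *B-decomposable* if this holds with $C$ closed, bounded and convex. The two notions agree in $\mathbb R^n$, and in a reflexive space the second one asks for a weakly compact $C$. In all cases $D$ is the recession cone of $F$.

Motzkin [13] decomposed polyhedra in this way. General M-decomposable sets in $\mathbb R^n$ were characterized in [6] and [8], in particular through their efficient points and their extreme points. Our starting point is the main result of Goberna, Iusem, Martínez-Legaz and Todorov [7, Lemma 29 and Theorem 31]. After the lineality has been factored out, it says that an unbounded closed convex set $F\subset\mathbb R^n$ is M-decomposable if and only if some hyperplane $H$ cuts $F$ into two *truncations*, one compact and the other a union of closed halflines emanating from $H$. Theorem 27 of [7] is a variant involving all normals in the dual of the recession cone.

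Later work in $\mathbb R^n$ treats nonclosed summands [9, 12], the structure of M-decomposable sets [16], and approximate decompositions [3]. In Banach spaces, Durea and Stamate [5, Corollary 2.22] record a necessary condition for M-decomposability in terms of the support function. We know of no earlier characterization by truncations outside $\mathbb R^n$.

The compact truncation is a severe requirement. The positive cone of $\ell^2$ is trivially M-decomposable, yet every truncation of it that is not contained in the cutting hyperplane is unbounded. Extreme points offer no substitute (Example 9). This suggests three questions:

i) Does the condition on halflines characterize decomposability by itself, with no bounded truncation?

ii) For which recession cones does it do so?

iii) In which directions must it be checked?

Our main result, Theorem 8, answers the first question positively for B-decomposability in every Banach space, provided that the recession cone is normal modulo its lineality. This covers all closed convex cones in $\mathbb R^n$ and all closed convex subcones of the positive cone of a Banach lattice. No uniformity in the position of the hyperplanes is assumed, and $F$ need not have extreme or efficient points.

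Theorem 11 shows that the hypothesis is sharp: every closed pointed convex cone that is not normal contains the recession cone of a counterexample. Theorems 13 and 15 answer the third question in $\mathbb R^n$ and, for normal cones and sets on which the positive functionals are bounded below, in reflexive spaces. Theorem 13 strengthens the theorem of [7] in its own setting, since it yields finite tests in which every truncation is unbounded.

Section 2 introduces ruling hyperplanes, characterizes M-decomposability in arbitrary Banach spaces, and determines the reach of bounded truncations. Section 3 proves the main result. Section 4 constructs the counterexamples, and Section 5 deals with families of directions.

We use the following notation. The closed unit ball of $X$ is $B$, and $\operatorname{int}$, $\operatorname{bd}$, $\operatorname{cl}$ and $\operatorname{conv}$ have their usual meaning. Unless otherwise stated, $F\subset X$ is nonempty, closed and convex, $D:=0^+F$ is its recession cone and $L:=D\cap(-D)$ is its lineality space. We put $D^\circ:=\{c\in X^*:c\ge0\text{ on }D\}$ and identify the annihilator $L^\perp$ with $(X/L)^*$. A set is *bounded modulo* $L$ if its image in $X/L$ is bounded or, equivalently, if every $a\in L^\perp$ is bounded on it. For $a\in X^*\setminus\{0\}$ and $\alpha\in\mathbb R$, the sets $H_{a,\alpha}$, $H^-_{a,\alpha}$ and $H^+_{a,\alpha}$ are defined by $a(x)=\alpha$, $a(x)\le\alpha$ and $a(x)\ge\alpha$, respectively.

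A closed convex cone $P$ is *normal* if there is a constant $N$ with
$$\|x\|\le N\|x+y\|\qquad\text{for all }x,y\in P.\tag{1}$$
By Krein's theorem [15, Chapter V, §3], this holds if and only if $P^\circ-P^\circ=X^*$. We call $D$ *normal modulo* $L$ if its image in $X/L$ is normal, that is, if $D^\circ-D^\circ=L^\perp$. We call $D$ *well-based modulo* $L$ if some $a\in L^\perp$ satisfies $a(d)\ge\operatorname{dist}(d,L)$ for all $d\in D$.

## 2 Ruling hyperplanes

We say that $H_{a,\alpha}$ *rules* $F$ if every $x\in F$ with $a(x)>\alpha$ lies on a closed halfline that is contained in $F$ and emanates from $H_{a,\alpha}$. We then call $a$ a *ruling normal* of $F$.

If there is one such halfline, its direction can be followed from every point of $F\cap H_{a,\alpha}$. Hence $H_{a,\alpha}$ rules $F$ exactly when $F\cap H^+_{a,\alpha}$ is either contained in $H_{a,\alpha}$ or, as in [7], a union of closed halflines emanating from it.

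As in vector optimization [11], the *section* of $F$ at $x\in F$ is $F_x:=F\cap(x-D)$. It is closed and convex, it contains $x+L$, and $F_y\subset F_x$ whenever $y\in F_x$. A subset $E$ of $F$ satisfies $F=E+D$ if and only if it meets every section. Define
$$\tau_F(a):=\sup_{x\in F}\ \inf_{y\in F_x}a(y)\in[-\infty,+\infty],\qquad a\in X^*.$$
This function is positively homogeneous, and $\tau_F(0)=0$.

**Lemma 1** *The following statements hold:*

*(i) $H_{a,\alpha}$ rules $F$ if and only if every section meets $H^-_{a,\alpha}$. Thus, for $a\ne0$, $\tau_F(a)=\inf\{\alpha:H_{a,\alpha}\text{ rules }F\}$, and $a$ is a ruling normal if and only if $\tau_F(a)<+\infty$.*

*(ii) If $F=E+D$, then $\tau_F(a)\le\sup_E a$ for all $a\in X^*$.*

*(iii) $\tau_F(a)=-\infty$ for $a\notin L^\perp$, and $\tau_F(-c)=-\inf_Fc$ for $c\in D^\circ$.*

*(iv) $F$ is B-decomposable if and only if $\tau_F$ is bounded above on the unit ball of $L^\perp$.*

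**Proof:** (i) Let $x\in F$ with $a(x)>\alpha$. The direction of a halfline contained in $F$ belongs to $D$. So if such a halfline passes through $x$, its endpoint belongs to $F_x$. Conversely, let $y\in F_x$ with $a(y)\le\alpha$. The segment $[y,x]$ meets $H_{a,\alpha}$ at a point $z$, and $z+\mathbb R_+(x-y)$ is the required halfline.

(ii) The set $E$ meets every section.

(iii) Use $x+L\subset F_x$ for the first assertion and $\sup_{F_x}c=c(x)$ for the second.

(iv) Necessity follows from (ii). Suppose that $\tau_F\le r$ on the unit ball of $L^\perp$, and hence, by (iii), on that of $X^*$. If a section missed $(r+1)B$, separation would give a functional $a$ of norm one with $a\ge r+1$ on that section. This is impossible, so $F=(F\cap(r+1)B)+D$. □

A point $z\in F$ is *minimal* (or efficient) if $F_z=z+L$. In that case
$$a(z)\le\tau_F(a)\qquad\text{for all }a\in L^\perp.\tag{2}$$
The next lemma is the standard existence argument for efficient points (see [2, 11]).

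**Lemma 2** *Let $x\in F$, and let $K$ be a weakly compact set meeting $F_y$ for every $y\in F_x$. Then $F_x\cap K$ contains a minimal point.*

**Proof:** Sections are weakly closed. So the members of a chain of sections contained in $F_x$ have a common point $y\in K$, and they all contain $F_y$. By Zorn's lemma, $F_x$ contains a section $F_z$ that is minimal for inclusion. If $y\in F_z$, then $F_y=F_z$, whence $y-z\in L$. Thus $F_z=z+L$. This set meets $K$, and all its points are minimal. □

We can now characterize M-decomposability with no assumption on the space or on the cone.

**Theorem 3** *A nonempty closed convex set $F\subset X$ is M-decomposable if and only if $\tau_F$ is weak\* upper semicontinuous on the closed unit ball of $X^*$.*

**Proof:** Let $F=K+D$ with $K$ compact, and let $E$ be the set of minimal points of $F$ lying in $K$. By Lemma 2, $F=E+D$. By (2) and Lemma 1(ii), $\tau_F(a)=\sup_Ea$ for $a\in L^\perp$. A bounded weak\* convergent net converges uniformly on $K$, so $\tau_F$ is weak\* continuous on the unit ball of $L^\perp$. Outside the weak\* closed subspace $L^\perp$ it equals $-\infty$. This proves necessity.

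Conversely, assume upper semicontinuity. By homogeneity, $U:=\{a:\tau_F(a)<1\}$ meets every closed ball centered at the origin in a relatively weak\* open set, and $0\in U$. By the Banach–Dieudonné theorem [4, Lemma V.5.4], a set with these two properties contains $\{a:\sup_k|a(z_k)|<1\}$ for some norm null sequence $(z_k)$ in $X$. The set $K:=\operatorname{cl}\operatorname{conv}\{\pm z_k:k\ge1\}$ is compact, and homogeneity gives $\tau_F(a)\le\max_Ka$ for all $a$. Hence no section can be strongly separated from $K$. So every section meets $K$, and $F=(F\cap K)+D$. □

The next proposition shows how far bounded truncations can be used. Its first two parts carry over the argument of [7].

**Proposition 4** *Let $a\in L^\perp\setminus\{0\}$.*

*(i) If $H_{a,\alpha}$ rules $F$ and $F\cap H^-_{a,\alpha}$ is bounded modulo $L$, then $F$ is B-decomposable.*

*(ii) If $F$ is B-decomposable and $a(d)\ge\operatorname{dist}(d,L)$ on $D$, then the hypothesis of (i) holds for all large $\alpha$.*

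*(iii) If $F\cap H^-_{a,\alpha}$ is bounded modulo $L$ and is not contained in $H_{a,\alpha}$, then $D$ is well-based modulo $L$.*

**Proof:** (i) Every section meets $F\cap H^-_{a,\alpha}$ and is invariant under $L$. So some ball meets every section.

(ii) Let $F=C+D$ with $C$ bounded, and let $\alpha\ge\sup_Ca$. Then $H_{a,\alpha}$ rules $F$. If $y\in C$, $d\in D$ and $a(y+d)\le\alpha$, then $\operatorname{dist}(d,L)\le\alpha-\inf_Ca$.

(iii) Take $x\in F$ with $\delta:=\alpha-a(x)>0$. If $d\in D$ and $a(d)\le\delta$, then $x+d\in F\cap H^-_{a,\alpha}$. So there is $\rho>0$ with $\operatorname{dist}(d,L)\le\rho$ for all such $d$. By homogeneity, $\operatorname{dist}(d,L)\le(\rho/\delta)a(d)$ on $D$. □

Every closed convex cone in $\mathbb R^n$ is well-based modulo its lineality. In contrast, the positive cones of $c_0$, $C[0,1]$, $\ell^p$ and $L^p[0,1]$, $1<p\le\infty$, are not well-based: for each $n$ they contain $n$ unit vectors whose sum has norm $o(n)$. For such cones one has to work with unbounded truncations.

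## 3 Characterizing decomposable sets via unbounded truncations

In view of Lemma 1(iv), we need a uniform boundedness principle for $\tau_F$. The obstacle is that $\tau_F$ is defined as a supremum of concave functions. When minimal points meet every section, it is their support function on $L^\perp$, but there may be no minimal points. The following lemma replaces them.

**Lemma 5** *Let $a\in X^*$ be bounded on $F_x$, and let $\varepsilon>0$. Then there is $y\in F_x$ such that $|a(z)-a(y)|\le\varepsilon$ for all $z\in F_y$.*

**Proof:** Otherwise there are $y_1=x$ and $y_{k+1}\in F_{y_k}$ such that the vectors $d_k:=y_k-y_{k+1}\in D$ satisfy $|a(d_k)|>\varepsilon$. For every $I\subset\{1,\dots,m\}$,
$$x-\sum_{k\in I}d_k=y_{m+1}+\sum_{k\le m,\ k\notin I}d_k\in F_x.$$
Infinitely many of the numbers $a(d_k)$ have the same sign. Taking for $I$ larger and larger finite sets of such indices shows that $a$ is unbounded on $F_x$, a contradiction. □

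**Lemma 6** *If the sections of $F$ are bounded modulo $L$, then $\tau_F:L^\perp\to\mathbb R\cup\{+\infty\}$ is sublinear and norm lower semicontinuous.*

**Proof:** Each function $a\mapsto\inf_{F_x}a$ is finite and Lipschitz on $L^\perp$. This gives lower semicontinuity and excludes the value $-\infty$.

Let $a,b\in L^\perp$, $x\in F$ and $\varepsilon>0$. Take $y$ as in Lemma 5, and then $z\in F_y$ with $b(z)\le\inf_{F_y}b+\varepsilon$. Since $a(z)\le\inf_{F_y}a+2\varepsilon$ and $z\in F_x$,
$$\inf_{F_x}(a+b)\le a(z)+b(z)\le\tau_F(a)+\tau_F(b)+3\varepsilon.$$
As $x$ and $\varepsilon$ are arbitrary, $\tau_F$ is subadditive. □

The category argument of Banach and Steinhaus now applies.

**Theorem 7** *Let $F\subset X$ be a nonempty closed convex set whose sections are bounded modulo $L$. Then the following statements are equivalent:*

*(i) $F$ is B-decomposable.*

*(ii) Every nonzero element of $L^\perp$ is a finite sum of ruling normals belonging to $L^\perp$.*

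*(iii) The set $G:=\{a\in L^\perp:\tau_F(a)<+\infty,\ \tau_F(-a)<+\infty\}$ is not meager in $L^\perp$.*

**Proof:** (i) ⟹ (ii) By Lemma 1(ii), every nonzero functional is a ruling normal.

(ii) ⟹ (iii) By Lemma 6, $G=L^\perp$, which is a Banach space.

(iii) ⟹ (i) By Lemma 6, the sets $G_k:=\{a\in L^\perp:\tau_F(a)\le k,\ \tau_F(-a)\le k\}$, $k\ge1$, are closed, convex and symmetric. Their union is $G$, so one of them has an interior point in $L^\perp$. It therefore contains a ball of $L^\perp$ centered at the origin, and Lemma 1(iv) applies. □

In the main theorem no boundedness of sections or truncations is assumed.

**Theorem 8** *Let $F$ be a nonempty closed convex subset of a Banach space $X$, and suppose that $D=0^+F$ is normal modulo $L$. Then the following statements are equivalent:*

*(i) $F$ is B-decomposable.*

*(ii) For every $a\in X^*\setminus\{0\}$ there is $\alpha\in\mathbb R$ such that $F\cap H^+_{a,\alpha}$ is a (possibly empty) union of closed halflines emanating from $H_{a,\alpha}$.*

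*(iii) Every $c\in D^\circ\setminus\{0\}$ is bounded below on $F$ and is a ruling normal of $F$.*

**Proof:** If $F\cap H^+_{a,\alpha}\subset H_{a,\alpha}$, then $F\cap H^+_{a,\alpha+1}$ is empty. So (ii) says precisely that every nonzero functional is a ruling normal.

(i) ⟹ (ii) This follows from Lemma 1(ii).

(ii) ⟹ (iii) Apply (ii) to $c$ and $-c$, and use Lemma 1(iii).

(iii) ⟹ (i) For $c\in D^\circ$ and $y\in F_x$ we have $-\infty<\inf_Fc\le c(y)\le c(x)$. Since $L^\perp=D^\circ-D^\circ$, every element of $L^\perp$ is bounded on $F_x$. Thus the sections are bounded modulo $L$. By the hypothesis and Lemma 1(iii), all nonzero elements of $D^\circ\cup(-D^\circ)$ are ruling normals. Hence statement (ii) of Theorem 7 holds. □

**Example 9** (a) Let $F=\{x\in c_0:x_n\ge-1\text{ for all }n\}$. Its recession cone is the positive cone. The sequence $(\min\{x_n,0\})_n$ belongs to $F_x\cap B$, so $F$ is B-decomposable. It has no extreme points and no minimal points, because every $x\in F$ has a coordinate greater than $-1$. By Lemma 2, the bounded summand in Theorem 8 cannot in general be chosen weakly compact.

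(b) Define $F$ by the same inequalities in $\ell^2$. The same sequence shows that $\tau_F\le0$ on $D^\circ$. However, the section at the point whose first $n$ coordinates are $-1$ and whose other coordinates vanish is at distance $\sqrt n$ from the origin. So $F$ is not B-decomposable, and lower boundedness cannot be omitted from (iii).

(c) Let $F=\{f\in L^2[0,1]:f\ge0,\ \int f\ge1\}$. Its recession cone is again the positive cone, and every $c\in D^\circ$ is nonnegative on $F$. The set has no extreme points, since each $f\in F$ can be perturbed in both directions by a function of integral zero. The probability densities in $L^2[0,1]$ form an unbounded set of minimal points, so $F$ is not B-decomposable. Thus the halfline condition in (iii) cannot be replaced by boundedness of the set of extreme points.

## 4 Sharpness of normality

The counterexamples are sets of analytic majorants of the function $|t|$. The idea is that every functional is either bounded on a given section or unbounded below on it.

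**Proposition 10** *Let $(e_n)_{n\ge0}$ be a basic sequence in $X$ with $\|e_n\|\ge4^n$ for $n\ge1$. Let $Z$ be its closed linear span, and write $x=\sum_n\gamma_n(x)e_n$ for $x\in Z$. Then there is a nonempty closed convex set $F\subset Z$ without lines such that:*

*(i) every $a\in X^*\setminus\{0\}$ is a ruling normal of $F$;*

*(ii) $F$ is not B-decomposable;*

*(iii) every $d\in0^+F$ satisfies $|\gamma_n(d)|\le2\gamma_0(d)$ for all $n\ge1$.*

**Proof:** Since the sequence is basic, there is a constant $M$ with $|\gamma_n(x)|\le M4^{-n}\|x\|$ for all $n\ge0$ and $x\in Z$. Let $T_n$ be the Chebyshev polynomials, so that $T_n(\frac12(\zeta+\zeta^{-1}))=\frac12(\zeta^n+\zeta^{-n})$. On the open ellipse
$$\Omega:=\left\{\tfrac12(\zeta+\zeta^{-1}):\tfrac12<|\zeta|<2\right\}\supset[-1,1]$$
we have $|T_n|\le2^n$. Therefore
$$f_x:=\sum_{n\ge0}\gamma_n(x)T_n$$
is holomorphic on $\Omega$, is real on $[-1,1]$, and satisfies $\sup_\Omega|f_x|\le2M\|x\|$. Moreover,
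$$\gamma_0(x)=\frac1\pi\int_0^\pi f_x(\cos\theta)\,d\theta,\qquad \gamma_n(x)=\frac2\pi\int_0^\pi f_x(\cos\theta)\cos n\theta\,d\theta\quad(n\ge1).\tag{3}$$
The linear map $x\mapsto f_x$ is thus injective, and its range contains all real polynomials.

Below, inequalities between functions are meant on $[-1,1]$. Put $\xi(t):=|t|$ and
$$F:=\{x\in Z:f_x\ge\xi\}.$$
This set is closed and convex and contains $e_0$. Its recession cone is $\{d\in Z:f_d\ge0\}$, which is pointed and satisfies (iii) by (3). Its sections are $F_x=\{y\in Z:\xi\le f_y\le f_x\}$.

We claim that for all $x,x'\in F$ there is $y\in Z$ with
$$0\le f_y-\xi\le\tfrac12\min\{f_x-\xi,\ f_{x'}-\xi\}.\tag{4}$$
As $f_x\ge\xi$ and $f_x$ is differentiable at $0$, we have $f_x(0)>0$. So the analytic functions $f_x(t)-t$ and $f_x(t)+t$ are not identically zero. Consequently $f_x-\xi$ has finitely many zeros in $[-1,1]$, all different from $0$ and of finite order. The same holds for $x'$.

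Let $t_1,\dots,t_k$ be the zeros of $g:=\min\{f_x-\xi,f_{x'}-\xi\}$. There are then an integer $m\ge1$ and $\eta>0$ such that
$$g\ge\eta p,\qquad\text{where }p(t):=\prod_{i=1}^k(t-t_i)^{2m}$$
(with $p=1$ if $k=0$). Near each $t_i$ the function $\xi$ is linear. By Hermite interpolation there is a polynomial $h$ such that $\xi-h$ vanishes to order at least $2m$ at every $t_i$. Then $\psi:=(\xi-h)/p$ extends continuously to $[-1,1]$. By the Weierstrass theorem there is a polynomial $q$ with $\psi\le q\le\psi+\eta/2$. Choose $y\in Z$ with $f_y=h+pq$. Then $f_y-\xi=p(q-\psi)$ lies between $0$ and $g/2$, which proves (4).

We now prove (i). If $a$ is unbounded below on every section, then $\tau_F(a)=-\infty$. Otherwise there are $x_0\in F$ and $\mu\in\mathbb R$ with $a\ge\mu$ on $F_{x_0}$. Let $y_0$ be given by (4) for $x=x'=x_0$. For every $z\in F_{x_0}$,
$$0\le\tfrac12(f_{x_0}-f_z)\le\tfrac12(f_{x_0}-\xi)\le f_{x_0}-f_{y_0}.$$
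Hence $y_0+\frac12(x_0-z)\in F_{x_0}$, and so
$$a(z)\le\beta:=a(x_0)+2a(y_0)-2\mu.$$
By (4), every section meets $F_{x_0}$. Therefore $\tau_F(a)\le\beta$.

Finally, suppose that $F=C+0^+F$ with $C$ bounded. Repeated use of (4), starting from $e_0$, gives $y_j\in F$ with $f_{y_j}\le\xi+2^{-j}$. Choose $z_j\in C\cap F_{y_j}$. The functions $f_{z_j}$ converge to $\xi$ on $[-1,1]$ and are uniformly bounded on $\Omega$. By Montel's theorem, $\xi$ extends holomorphically to $\Omega$, which is false. This proves (ii). □

To place this construction inside a given cone we use the Kadec–Pełczyński theorem [1, Theorem 1.5.6]. It states that a bounded subset of a Banach space, at positive distance from the origin, contains a basic sequence unless its weak closure is weakly compact and omits the origin.

**Theorem 11** *Let $P$ be a closed pointed convex cone in a Banach space $X$. Then the following statements are equivalent:*

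*(i) $P$ is normal.*

*(ii) Every nonempty closed convex set $F$ with $0^+F\subset P$, for which all nonzero functionals are ruling normals, is B-decomposable.*

**Proof:** (i) ⟹ (ii) Subcones of $P$ satisfy (1), so Theorem 8 applies.

(ii) ⟹ (i) Suppose that $P$ is not normal, and write $x\preceq y$ for $y-x\in P$. There are vectors $0\preceq y_n\preceq z_n$ with $\|z_n\|\le2^{-n}$ and $\|y_n\|\ge n$ for $n\ge1$. Put $u:=\sum_nz_n$. Then $0\preceq y_n\preceq u$ for all $n$, and $u\ne0$ because $P$ is pointed.

For $c\in P^\circ$ we have $0\le c(y_n/\|y_n\|)\le c(u)/n$. So any weak cluster point of $(y_n/\|y_n\|)$ is annihilated by $P^\circ$, and hence lies in $P\cap(-P)=\{0\}$. By the Kadec–Pełczyński theorem, $(y_n)$ has a basic subsequence.

The closed spans of the tails of a basic sequence have intersection $\{0\}$, so one of them omits $u$. Passing to a further subsequence, we obtain vectors $0\preceq v_n\preceq u$ with $\|v_n\|\ge2^{n+1}4^n$ such that $(u,v_1,v_2,\dots)$ is basic.

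Let $F$ be given by Proposition 10 for $e_0:=u$ and $e_n:=2^{-n-1}v_n$. If $d\in0^+F$, then $\gamma_0(d)\ge0$ and, for every $m$,
$$\sum_{n=0}^m\gamma_n(d)e_n\succeq\gamma_0(d)\Big(1-2\sum_{n=1}^m2^{-n-1}\Big)u\succeq0.$$
As $P$ is closed, $d\in P$. Thus $0^+F\subset P$, and $F$ violates (ii). □

The recession cone of this counterexample is contained in $P$. We do not claim that it can be taken equal to $P$.

**Corollary 12** *A Banach space is finite-dimensional if and only if each of its nonempty closed convex subsets having a ruling hyperplane in every direction is B-decomposable.*

**Proof:** In finite dimension, Theorem 8 applies to every closed convex set. An infinite-dimensional Banach space contains a basic sequence [1, Chapter 1], and Proposition 10 applies after rescaling. □

## 5 Sufficient families of hyperplanes

We now fix the cone $D$ and a set $\mathcal A$ of nonzero functionals, and ask whether it is enough to test the normals in $\mathcal A$. The answer depends on the behavior of $\mathcal A$ on the topological boundary of $D$. Note that $\operatorname{bd}D=D$ when $D$ has empty interior.

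In $\mathbb R^n$ we use two known facts. First, a nonempty closed convex set without lines is M-decomposable if and only if its set of extreme points is bounded ([8]; see [7, Theorem 1]). Second, if $E_1,E_2$ are nonempty closed convex sets with $0^+E_1\cap(-0^+E_2)=\{0\}$, then $E_1+E_2$ is closed and has recession cone $0^+E_1+0^+E_2$ [14, Corollary 9.1.2].

**Theorem 13** *Let $D\subset\mathbb R^n$ be a closed convex cone with lineality space $L$, and let $\mathcal A\subset L^\perp\setminus\{0\}$. Then the following statements are equivalent:*

*(i) A nonempty closed convex set $F$ with $0^+F=D$ is M-decomposable if and only if every $a\in\mathcal A$ is a ruling normal of $F$.*

*(ii) For every $d\in(\operatorname{bd}D)\setminus L$ there is $a\in\mathcal A$ with $a(d)>0$.*

**Proof:** Both statements hold if $L=\mathbb R^n$. Otherwise, passing to the quotient, we may assume that $L=\{0\}$ and $n\ge1$. The "only if" part of (i) always holds, by Lemma 1(ii).

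(ii) ⟹ (i) Let every $a\in\mathcal A$ be a ruling normal of $F$, and translate $F$ so that $0\in F$. Every extreme point $z$ is minimal, because $z-d\in F$ with $d\in D$ makes $z$ the midpoint of $z\pm d\in F$. Also $z\notin\operatorname{int}D$, since $z\in D$ gives $0\in F_z=\{z\}$, while $0\notin\operatorname{int}D$.

If $F$ is not M-decomposable, there are extreme points $z_k$ with $\|z_k\|\to\infty$ and $z_k/\|z_k\|\to d$. Then $d$ is a unit vector in $D\setminus\operatorname{int}D$. By (2), $a(d)\le0$ for all $a\in\mathcal A$, contrary to (ii).

(i) ⟹ (ii) Suppose that $0\ne d\in\operatorname{bd}D$ and that $a(d)\le0$ for all $a\in\mathcal A$. Take a supporting functional $c\in D^\circ\setminus\{0\}$ with $c(d)=0$, and a vector $w$ with $c(w)=1$. The set
$$E:=\{td+sw:t\ge1,\ 1/t\le s\le1\}$$
is closed and convex, with $0^+E=\mathbb R_+d$. Hence $F:=E+D$ is closed and convex, with $0^+F=D$. Each $a\in\mathcal A$ is bounded above on $E$, so it is a ruling normal of $F$. However, $c$ does not attain its infimum $0$ on $F$, as it would on the sum of a compact set and $D$. □

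If a hyperplane with normal $a\in L^\perp$ has a nonempty lower truncation that is compact modulo $L$, then $a>0$ on $D\setminus L$. So the criterion of [7, Theorem 31] is an instance of Theorem 13 with $\mathcal A=\{a\}$. Other families give tests of a different kind.

**Example 14** Let $D=\mathbb R^n_+$ with $n\ge2$, and let $a_i(x):=x_i-x_{i+1}$ for $i=1,\dots,n$, where $x_{n+1}:=x_1$. The coordinates of a nonzero boundary vector of $D$ are not all equal, so some $a_i$ is positive on it. Therefore a closed convex set with recession cone $\mathbb R^n_+$ is M-decomposable if and only if it is ruled by $n$ hyperplanes with normals $a_1,\dots,a_n$.

All $2n$ truncations involved are unbounded. Moreover, no linear combination of the $a_i$ induces a nonempty compact truncation, since they all vanish at $(1,\dots,1)$.

In infinite dimension, rays of $\operatorname{bd}D$ are replaced by arbitrary unbounded subsets. Call a set *$\mathcal A$-bounded* if each $a\in\mathcal A$ is bounded above on it. We retain the lower boundedness condition of Theorem 8(iii), which every B-decomposable set satisfies. It is called dual $D$-boundedness in [5].

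**Theorem 15** *Let $X\ne\{0\}$ be a reflexive Banach space, let $D\subset X$ be a normal closed convex cone, and let $\mathcal A\subset X^*\setminus\{0\}$. Then the following statements are equivalent:*

*(i) A nonempty closed convex set $F$ with $0^+F=D$ is B-decomposable if and only if every $c\in D^\circ$ is bounded below on $F$ and every $a\in\mathcal A$ is a ruling normal of $F$.*

*(ii) Every $\mathcal A$-bounded subset of $\operatorname{bd}D$ is bounded.*

**Proof:** Again, the "only if" part of (i) always holds.

(ii) ⟹ (i) Let $F$ satisfy the two conditions, and translate it so that $0\in F$. As in the proof of Theorem 8, its sections are bounded, and hence weakly compact. By Lemma 2, $F=E+D$, where $E$ is the set of minimal points. It suffices to prove that $E$ is bounded. By (2), $E$ is $\mathcal A$-bounded, and $E\cap\operatorname{int}D=\emptyset$ as in the proof of Theorem 13.

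The closed sets $\{c\in D^\circ:c\ge-k\text{ on }F\}$, $k\ge1$, cover the complete metric space $D^\circ$. By Baire's theorem there are $c_0\in D^\circ$, $r>0$ and $k$ such that $c_0+c\ge-k$ on $F$ whenever $c\in D^\circ$ and $\|c\|\le r$. Since $\operatorname{dist}(z,D)=\sup\{-c(z):c\in D^\circ,\ \|c\|\le1\}$, it follows that
$$r\operatorname{dist}(z,D)\le c_0(z)+k\qquad\text{for all }z\in F.$$
Put $t(z):=c_0(z)+k+1\ge1$. The set $\{z/t(z):z\in E\}$ is $\mathcal A$-bounded and misses $\operatorname{int}D$, and its points are at distance at most $1/r$ from $D$. They are therefore within a fixed distance of an $\mathcal A$-bounded subset of $\operatorname{bd}D$. By (ii), the set $\{z/t(z):z\in E\}$ is bounded.

Suppose that $E$ is unbounded. Then there are $z_j\in E$ such that $t_j:=t(z_j)\to\infty$ and $z_j/t_j$ converges weakly to some $g$. We have $c_0(g)=1$ and $a(g)\le0$ for all $a\in\mathcal A$. Also $c(g)\ge0$ for all $c\in D^\circ$, so $g\in D$.

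The segment from $t_jg\in D$ to $z_j\notin\operatorname{int}D$ contains a point $d_j\in\operatorname{bd}D$. The set $\{d_j:j\ge1\}$ is $\mathcal A$-bounded, while $c_0(d_j)\ge t_j-k-1\to\infty$. This contradicts (ii).

(i) ⟹ (ii) Suppose that (ii) fails. Choose an $\mathcal A$-bounded sequence $(d_j)_{j\ge1}$ in $\operatorname{bd}D$ with $\|d_j\|\ge2^j$. There is $w\in X$ such that
$$d_j-sw\notin D\qquad\text{for all }j\ge1\text{ and }s>0.\tag{5}$$
Indeed, if $\operatorname{int}D\ne\emptyset$, any $w\in\operatorname{int}D$ will do. Otherwise, take $w$ outside the countably many closed nowhere dense sets $m(d_j-D)$, $j,m\ge1$. This gives (5) for $s=1/m$, and then for all $s>0$ by convexity.

Define
$$x_j:=d_j-(1-1/j)w,\qquad E:=\operatorname{cl}\operatorname{conv}\{x_j:j\ge1\},\qquad F:=E+D.$$
Both $E$ and $F$ lie in the closed convex set $D-[0,1]w$. By (1),
$$\|e\|\le N(\|e+d\|+\|w\|)+\|w\|\qquad\text{for all }e\in E,\ d\in D.\tag{6}$$
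If $e_m+d'_m\to x$ with $e_m\in E$ and $d'_m\in D$, then by (6) the sequence $(e_m)$ has a weak cluster point $e\in E$, and $x-e\in D$. Thus $F$ is closed. From $F+D=F\subset D-[0,1]w$ we see that $0^+F=D$ and that every $c\in D^\circ$ is bounded below on $F$. As $E$ is $\mathcal A$-bounded, every $a\in\mathcal A$ is a ruling normal.

By (i), $F$ is B-decomposable. So (6) gives $R>0$ with $F=\{e\in E:\|e\|<R\}+D$. Let $e=\sum_j\lambda_jx_j$ be a finite convex combination with $\|e\|<R$. Then $\|\sum_j\lambda_jd_j\|\le R+\|w\|$, and (1) yields
$$\lambda_j\le N(R+\|w\|)2^{-j}.$$
Fix an integer $J\ge1$ with $N(R+\|w\|)2^{-J}\le1/2$. Then $\sum_{j\le J}\lambda_j\ge1/2$, so $\sum_j\lambda_j/j\ge\eta:=1/(2J)$. Hence $e\in D-[0,1-\eta]w$.

This last set is closed and is stable under the addition of $D$, so it contains $F$. For $j>2J$, the relation $x_j\in D-[0,1-\eta]w$ gives $d_j-sw\in D$ for some $s\ge\eta-1/j>0$. This contradicts (5). □

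In this setting, then, either one hyperplane is enough or uncountably many are needed.

**Corollary 16** *Let $X$ and $D$ be as in Theorem 15. If $D$ is well-based, then statement (i) of that theorem holds for a family $\mathcal A$ with one element. Otherwise it holds for no countable family.*

**Proof:** If $a\ne0$ and $a(d)\ge\|d\|$ on $D$, then $\{a\}$ satisfies (ii).

Suppose that $D$ is not well-based, and let $\mathcal A\subset\{a_1,a_2,\dots\}$. By Krein's theorem there are $c_k\in D^\circ$ with $a_k\le c_k$ on $D$. If $\operatorname{int}D\ne\emptyset$, fix $w\in\operatorname{int}D$ and $c_0\in D^\circ$ with $c_0(w)=1$. Otherwise put $w:=0$ and $c_0:=0$.

Since $D$ is not well-based, there are $d_j\in D$ with $\|d_j\|\ge j$ and $(c_0+\dots+c_j)(d_j)\le1$. In either case $d_j-w\notin\operatorname{int}D$, so $d_j':=d_j-s_jw\in\operatorname{bd}D$ for some $s_j\in[0,1]$. The sequence $(d_j')$ is unbounded, while $a_k(d_j')\le c_k(d_j')\le1$ for $j\ge k$. Hence (ii) fails. □
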